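# Anytime optimal bandit algorithms have no best distribution dependent bound

Claude

*Autonomous unpublished manuscript*

## Abstract

MOSS-anytime has optimal distribution free and single parameter regret bounds at all stages. We ask how small the expected regret on a given vector of gaps can be for an algorithm that keeps both guarantees up to a constant. For $K$ sub-Gaussian arms, gaps at most $1/2$ and $t$ above a constant multiple of $K$, we compute this benchmark up to a factor $\log^3K$, and we give one anytime algorithm that is within $O(K^{1/3})$ of it on all gap vectors. For $K\ge64$ and $t\ge K^5$, no algorithm improves on the order $K^{1/3}$, even if it knows $t$.

## 1. INTRODUCTION

At each stage, an agent pulls one of $K\ge2$ arms, possibly at random. Rewards are independent, and those of arm $k$ are identically distributed and 1-sub-Gaussian with mean $\mu^{(k)}$. With gaps $\Delta_k=\mu^*-\mu^{(k)}$ and numbers of pulls $T^{(k)}(t)$, the regret is $R_t=\sum_k\Delta_kT^{(k)}(t)$. We write $\overline{\log}=\max\{1,\log\}$, $\log_+=\max\{0,\log\}$ and $\lambda=\overline{\log}K$. The symbol $\lesssim$ hides universal constants.

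Call a policy **$c$-optimal** if, at all stages and on all problems with gaps at most 1,

$$\mathbb ER_t\le c\min\Big\{\sqrt{Kt},\ \frac K{\Delta_{\min}}\overline{\log}\frac{t\Delta_{\min}^2}K\Big\},\tag1$$

where $\Delta_{\min}$ is the smallest positive gap. Degenne & Perchet (2016) proved (1) for MOSS-anytime with a universal $c$. They asked for an algorithm that also has an optimal bound in terms of all the gaps. We show that the bounds of the policies satisfying (1) have no least element up to constant factors, and we determine how close one can get.

**Bound of a policy:** $B_t^\pi(\Delta)$ is the supremum of $\mathbb ER_t$ over the problems whose gaps are $\Delta$ up to order. It is the smallest distribution dependent bound that $\pi$ satisfies.

**Benchmark:** $B_t^*(\Delta)$ is the infimum of $B_t^\pi(\Delta)$ over $c$-optimal policies. Throughout, $c$ is fixed and at least a universal constant $c_0$. We evaluate $B_t^*$ on the set $\mathcal D$ of nonzero gap vectors in $[0,1/2]^K$.

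**Two costs:** Let $j(\eta)=\#\{k:\Delta_k\le\eta\}$ and $f_k(n)=\overline{\log}(t\Delta_k^2/n)/\max\{\Delta_k^2,n/t\}$. Define

$$F_t=\sum_k\Delta_kf_k(K),\qquad S_t=\min_{\eta\ge0}\Big\{t\eta+\frac1{j(\eta)}\sum_{k:\Delta_k>\eta}\min\{t\Delta_k,1/\Delta_k\}\Big\}.$$

The first is the exploration forced by (1). The second is the cost of searching for one good arm.

Theorem 1 shows that $B_t^*$ equals $F_t+S_t$ up to a factor $\lambda^3$ once $t\ge C_cK$, where $C_c$ depends only on $c$. Together with Theorems 2 and 3, it gives our main result: for $K\ge64$ and $t\ge\max\{K^5,C_cK\}$,

$$K^{1/3}\ \lesssim\ \inf_\pi\ \sup_{\Delta\in\mathcal D}\frac{B_t^\pi(\Delta)}{B_t^*(\Delta)}\ \lesssim_c\ K^{1/3}.$$

The infimum is over all policies, and a single $c_0$-optimal policy attains the upper bound at all these stages. We also determine the trade-off between the two costs. For $a\ge1$ and $b\ge\lambda^3$, a bound of order $aF_t+bS_t$ is achievable at all stages if and only if $ab^2\gtrsim K$.

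The closest earlier results are of two kinds. Lattimore (2015a; 2016; 2018) gave finite-time bounds using all the gaps, with nearly matching lower bounds. Those lower bounds say that regret is large on a problem or on a modification of it, which leaves room for large gains on some problems.

Zhu & Nowak (2020), de Heide et al. (2021) and Ji et al. (2026a;b) studied the minimax regret with a given number of optimal arms and showed that one cannot adapt to that number. Their reference policies subsample the arms and can have linear regret on other problems. Ours must satisfy (1) everywhere, and we compare on every gap vector. Marinov et al. (2022) found a related obstruction to finite-time optimality with feedback graphs.

## 2. THE BENCHMARK

**Theorem 1.** *For all $\Delta\in\mathcal D$ and $t\ge C_cK$,*
$$F_t+S_t\ \lesssim_c\ B_t^*(\Delta)\ \lesssim\ \lambda^3(F_t+S_t).$$

The upper bound is part of Theorem 3. For the lower bound we use a standard inequality (Kaufmann et al., 2016; Garivier et al., 2019). For unit-variance Gaussian problems $\mu,\mu'$, a bounded stopping time $\zeta$, and $Z\in[0,1]$ determined by the history at $\zeta$,

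$$\tfrac12\sum_k\mathbb E[T^{(k)}(\zeta)]\,(\mu^{(k)}-\mu'^{(k)})^2\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z),\tag2$$

where kl is the Bernoulli relative entropy.

Take a $c$-optimal policy and relabel the arms uniformly at random before running it. This preserves (1) and does not increase $B_t^\pi$. In the next two lemmas, this symmetric policy is run on the Gaussian problem with means $-\Delta_k$.

**Lemma 1.** *If $t\ge C_cK$, then $\mathbb ER_t\gtrsim_cF_t$.*

*Proof.* Choose $y_0\ge2^8$ such that $c\log y\le\sqrt y$ for $y\ge y_0$, and let $C_c=4y_0$. For a suboptimal arm $k$, put $D=\max\{\Delta_k,\sqrt{y_0K/t}\}\le1/2$ and $y=tD^2/K$.

Raise the mean of arm $k$ to $D$. The new problem has smallest gap $D$ and all gaps at most 1, so (1) gives $1-\mathbb E'T^{(k)}(t)/t\le y^{-1/2}$. If $\mathbb ET^{(k)}(t)\le t/2$, then (2) yields

$$2D^2\,\mathbb ET^{(k)}(t)\ge\tfrac14\log y-\log2\ge\tfrac18\log y .$$

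The outer inequality is immediate otherwise. Finally, $D^{-2}\log y\gtrsim_cf_k(K)$. □

**Lemma 2.** *If $t\ge C_cK$, then $\mathbb ER_t\gtrsim S_t$.*

*Proof.* Let $\eta=2\mathbb ER_t/t>0$ and $j=j(\eta)$. Arms with gap at most $\eta$ get at least $t/2$ pulls on average, so one of them, $i$, gets at least $t/(2j)$.

Fix $k$ with $\Delta_k>\eta$ and let $n=\min\{t,\lfloor1/(4\Delta_k^2)\rfloor\}$. In the spirit of Simchowitz et al. (2017), we truncate and swap. Let $\zeta$ be the stage at which $T^{(i)}+T^{(k)}$ reaches $n$, or $t$ if that comes first. Put $u=\mathbb ET^{(i)}(\zeta)/n$ and $v=\mathbb ET^{(k)}(\zeta)/n$. Then $u+v\ge\mathbb ET^{(i)}(t)/t\ge1/(2j)$.

By symmetry, exchanging the two means exchanges $u$ and $v$. Hence (2) gives

$$\frac{u+v}8\ge\mathrm{kl}(v,u)\ge\frac{(u-v)^2}{2(u+v)}.$$

So $v\ge(u+v)/4$, and $\mathbb ET^{(k)}(t)\ge\min\{t,\Delta_k^{-2}\}/(64j)$. Multiply by $\Delta_k$, sum over $k$, and use $t\eta=2\mathbb ER_t$. □

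## 3. LOWER BOUND FOR ALL ALGORITHMS

**Theorem 2.** *Let $K\ge64$ and $t\ge K^5$. Let $\pi$ be any policy, possibly depending on $t$.*

*(i) Some $\Delta\in\mathcal D$ satisfies both $B_t^\pi(\Delta)\gtrsim K^{1/3}B_t^*(\Delta)$ and $B_t^\pi(\Delta)\gtrsim K^{-1/3}\sqrt t$.*

*(ii) If $B_t^\pi\le aF_t+bS_t$ on $\mathcal D$ with $a,b\ge1$, then $ab^2\gtrsim K$.*

The second inequality in (i) shows that allowing an additive term $C_K\log t$ does not help for large $t$.

Let $4\le m\le\sqrt K$, $1\le y\le K$ and $\delta=\sqrt{y/t}\le K^{-2}$. Consider the two Gaussian problems in which arm 1 has mean $-\delta$ or $+\delta$, arms $2,\dots,m$ have mean 0, and the others have mean $-1/4$. Call their gap vectors $\Delta^-$ and $\Delta^+$, and call the best $m$ arms *near*. Since $t\ge K^5$, we have $K\log t\lesssim t\delta/K=y/(K\delta)$.

**Lemma 3.** *Every policy has expected regret at least $1/(64\delta)$ on the first problem, or at least $y/(2\delta)$ on the second.*

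*Proof.* If the first claim fails, $\mathbb E^-T^{(1)}(t)\le1/(64\delta^2)\le t/64$. By (2) and Pinsker's inequality, $\mathbb E^+T^{(1)}(t)/t\le1/64+1/8$. The regret on the second problem is then at least $t\delta/2$. □

It remains to build policies that do much better on one of these vectors and still satisfy (1) everywhere. Two tools serve here and in Section 4.

First, let $\overline X_s^{(k)}$ be the mean of the first $s$ rewards of arm $k$. Let $\sigma_k(z)$ be the last $s$ with $|\overline X^{(k)}_s-\mu^{(k)}|>z$, or 0 if there is none. Ville's inequality gives

$$\mathbb P\{\sigma_k(z)\ge n\}\le2e^{-nz^2/2}\qquad(n>0).\tag3$$

Second, a policy is $c_0$-optimal as soon as, at all stages, on all problems with gaps at most 1, and for all $D\in(0,1]$,

$$\sum_{k:\Delta_k\ge D}\Delta_k\,\mathbb ET^{(k)}(t)\lesssim\frac KD\,\overline{\log}\frac{tD^2}K.\tag4$$

To see this, take $D=\Delta_{\min}$ and $D=\min\{1,\sqrt{K/t}\}$.

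**Lemma 4.** $B_t^*(\Delta^-)\lesssim(1/m+y/K)/\delta$ *and* $B_t^*(\Delta^+)\lesssim(m+\lambda)/\delta$.

*Proof.* We let a *specialist* policy override a version of MOSS-anytime. Define $U_s(u)=\overline X_s+\sqrt{8\log_+(u/s)/s}$, with $U_0=+\infty$. There are three kinds of pulls, whose data are kept separate.

- An *ordinary* pull at stage $v$ goes to an arm maximizing the index $U(v/K)$.
- After stage $K^2$, every arm gets $\lceil512\log(2K^2)\rceil$ *screening* pulls. The $m$ best empirical means define a set $M$.
- At each later stage $v$, the specialist proposes an arm of $M$. It is pulled if its index $U(v)$, computed from the specialist's data, is at least the largest ordinary index minus $\sqrt{K/v}$. Otherwise an ordinary pull is made and the specialist waits.

Applying (3) on the blocks $2^l\le s<2^{l+1}$, as in the analysis of MOSS (Audibert & Bubeck, 2010), gives

$$\mathbb P\{\exists s:U_s(u)<\mu-z\}\le\sum_{l\ge0}2(2^{l+1}/u)^2e^{-2^{l-1}z^2}\lesssim(uz^2)^{-2}.\tag5$$

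**Step 1: every specialist is safe.** Fix any problem with gaps at most 1, any stage $t'$, and the arms with gaps in $(z,2z]$. By (5), at all but $O(K/z^2)$ stages $v$ on average, $\sqrt{K/v}\le z/4$ and the largest ordinary index is at least $\mu^*-z/4$.

At such a stage, outside screening, one of these arms is pulled only if its relevant index exceeds its mean by $z/2$. With parameter at most $u$, this allows $\sigma_k(z/4)+O(z^{-2}\overline{\log}(uz^2))$ pulls. These arms therefore cost at most a constant times

$$\frac Kz+\frac Kz\overline{\log}\frac{t'z^2}K+\frac mz\overline{\log}(t'z^2)\lesssim\frac Kz\overline{\log}\frac{t'z^2}K.$$

Sum over dyadic $z\ge D/2$. Screening occurs only if $t'>K^2$, and its cost is of order $K\lambda\lesssim(K/D)\overline{\log}(KD^2)$. This proves (4).

**Step 2: regret on the target.** Take any sub-Gaussian problem with gaps $\Delta^\pm$. Each of the following contributes $O(t\delta/K)$ to the regret.

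- The arms that are not near, by (4) with $D=1/4$.
- The near arms until screening ends.
- The near arms if $M$ is not the set of near arms, which has probability at most $1/K$.
- The near arms at stages $v$ where the specialist's index of some arm of $M$ is more than $\frac12\sqrt{K/v}$ below its mean. By (5), each stage has this property with probability $O(m/K^2)$.

At the other stages, an ordinary pull of a suboptimal near arm $k$ requires its index to exceed $\mu^{(k)}+\frac12\sqrt{K/t}$, because no arm of $M$ is worse than $k$. Its bonus vanishes after $t/K$ pulls, so by (3) there are $O(t/K)$ such pulls on average.

The total is $O(t\delta/K)$ for $\Delta^-$ and $O(mt\delta/K)$ for $\Delta^+$, plus the regret of the specialist run alone on the near arms for $t$ steps.

**Step 3: the specialists.** Let $C$ be a large universal constant. All estimates below follow from (3).

For $\Delta^-$, draw a uniform pair of arms from $M$; the use of a random pair for such gaps appears in Ji et al. (2026a). Pull the two arms alternately. Draw a new pair as soon as, after at least $C/\delta^2$ fresh pulls of each, their empirical means differ by more than $\delta/2$.

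Two optimal arms are kept forever with probability at least $1/2$, so at most 4 pairs are drawn on average. A pair contains the suboptimal arm with probability $2/m$, and then lasts $O(\delta^{-2})$ pulls on average. The regret is $O(1/(m\delta))$.

For $\Delta^+$, pull two arms of $M$ $\lceil C\lambda/\delta^2\rceil$ times each. With probability at least $1-1/K$, the smaller empirical mean $\hat\mu$ is within $\delta/4$ of $\mu^*-\delta$. Then cycle through $M$. Leave an arm as soon as, after at least $C/\delta^2$ fresh pulls, its empirical mean is below $\hat\mu+\delta/2$.

When $\hat\mu$ is accurate, a visit to a suboptimal arm lasts $O(\delta^{-2})$ pulls on average, and a visit to the best arm is permanent with probability at least $1/2$. The regret is $O((m+\lambda)/\delta+t\delta/K)$. Since $t\delta/K\le1/\delta$, the lemma follows. □

*Proof of Theorem 2.* For (i), apply Lemmas 3 and 4 with $m=\lceil K^{1/3}\rceil$ and $y=K^{2/3}$.

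For (ii), take $y=m^2$, and $\eta=0$ in the definition of $S_t$. On $\Delta^-$, we get $\delta F_t\lesssim y/K$ and $\delta S_t\lesssim1/m$. On $\Delta^+$, we get $\delta F_t\lesssim my/K$ and $\delta S_t\lesssim m$. Either case of Lemma 3 gives $1\le C(am^2/K+b/m)$ with $C$ universal. Choose $m=\max\{4,\lceil2Cb\rceil\}$. If this exceeds $\sqrt K$, then $b^2\gtrsim K$ already. □

## 4. AN ANYTIME ALGORITHM WITH THE OPTIMAL RATIO

The algorithm eliminates arms at increasing levels of precision, as in Auer & Ortner (2010). It gives arms unequal confidence levels, an idea found in Lattimore (2015b). Its use of a few randomly chosen, accurately measured arms is related to the randomized comparisons of Jin et al. (2021).

Once and for all, put the arms in uniformly random order, and mark each as a *sentinel* independently with probability $1/\lambda$. Then run epochs of lengths $T=1,4,16,\dots$.

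Every epoch reads each arm's rewards from the first one onward. An arm is pulled only when the requested reward has never been observed. The epoch stops once it has read $T$ distinct rewards. Hence only epochs $T<4t$ matter at stage $t$, and $T^{(k)}(t)$ is at most the *maximum*, over these epochs, of the number of rewards of $k$ read.

At level $r$ of epoch $T$, put

$$\epsilon_r=2^{-r},\qquad x=T\epsilon_r^2,\qquad N_r=\big\lceil4\epsilon_r^{-2}(1+2\log\max\{K,x\})\big\rceil .$$

Note that $N_r$ is nondecreasing in $r$. The *rank* $i$ of an arm is the number of its predecessors that are active at the start of the level.

**Algorithm 1** One epoch.

1. Set $\theta=-\infty$. All arms are active.
2. For $r=0,\dots,\log_4T$, and for each active arm $k$ in order:
   - If the rule *drops* $k$, deactivate it and go to the next arm.
   - If $k$ is a sentinel or the rule *audits* it, set $s=N_r$. Otherwise set $s=\lceil4L\epsilon_r^{-2}\rceil$, with $L$ given by the rule.
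   - While $s<N_r$ and $\overline X_s^{(k)}>\theta+3\epsilon_r$, increase $s$ by one.
   - If $s=N_r$ and $\overline X_s^{(k)}-\epsilon_r>\theta$, set $\theta=\overline X_s^{(k)}-\epsilon_r$ and make $k$ the *champion*.
   - If $\overline X_s^{(k)}<\theta-2\epsilon_r$, deactivate $k$.
3. Read rewards of the champion until the epoch stops.

We use two rules. Each has a number $\beta$ and a threshold $h=K/\beta$. In both, an arm of rank $i>h$ is dropped if $x<K$, and gets $L=1+\log(x/K)$ otherwise.

**Adaptive rule, with parameter $b\in[1,\sqrt K]$:** Let $\beta=b+\lambda^3$. Rank 0 is audited. For $1\le i\le h$, let $\kappa_i=b\min\{i,b\}$. The arm is dropped if $x<\kappa_i$, and gets $L=1+\log(x/\kappa_i)+\log_+(b/i)$ otherwise.

**Tuned rule, with parameter $j\in\{1,\dots,K\}$:** Let $\beta=\lambda^3$. An arm of rank $i\le h$ is dropped if $x<K$ and it is not among the first $\lceil2\lambda K/j\rceil$ arms of the initial order. Otherwise it is audited.

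Under both rules, $4\epsilon_r^{-2}\le s\le N_r$. Moreover, if an active arm is not dropped at a level, neither are its active predecessors.

### 4.1. Anytime upper bounds

**Theorem 3.** *Both rules give $c_0$-optimal policies, for every value of their parameter. For all $t\ge1$ and all problems with gaps at most 1, the adaptive rule satisfies*

$$\mathbb ER_t\lesssim\frac K{b^2}F_t+(b+\lambda^3)S_t .$$

*In particular, $b=K^{1/3}$ gives $\mathbb ER_t\lesssim K^{1/3}(F_t+S_t)$. If $\eta$ attains the minimum in $S_t$, the tuned rule with $j=j(\eta)$ satisfies $\mathbb ER_t\lesssim\lambda^3(F_t+S_t)$.*

*Proof.* We analyze each epoch with all its levels run to completion, which can only increase the numbers of rewards read.

For a suboptimal arm, define $r_k$ by $8\epsilon_{r_k}<\Delta_k\le16\epsilon_{r_k}$, and set

$$d_k=\min\{r>r_k:\epsilon_r^{-2}>\sigma_k(\epsilon_{r_k})\},\qquad w_{k,r}=\exp(-4^{r-r_k}/32).$$

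These do not depend on the epoch. By (3), $\mathbb P\{d_k\ge r\}\le2w_{k,r}^4$. By Cauchy–Schwarz, the variable

$$\Xi_{k,r}=\mathbb I_{\{d_k\ge r\}}\big(\epsilon_r^{-2}(1+\lambda\mathbb I_{\{k\text{ sentinel}\}})+\sigma_k(\epsilon_r)\big)$$

has mean $O(w_{k,r}\epsilon_r^{-2})$. Since $w_{k,r}\lesssim\min\{1,(\epsilon_r/\Delta_k)^3\}$, geometric summation gives, for $n\ge1$,

$$\sum_{r:4t\epsilon_r^2\ge n}\frac{w_{k,r}}{\epsilon_r^2}\overline{\log}\frac{t\epsilon_r^2}n\lesssim f_k(n),\qquad\sum_{r:4^r<4t}\frac{w_{k,r}}{\epsilon_r^2}\lesssim\min\{t,\Delta_k^{-2}\}.\tag6$$

Level $r$ is *accurate* if $\sigma_k(\epsilon_r)<N_r$ for all $k$. By (3), this fails with probability at most $\max\{K,x\}^{-3}$.

Let $g_r$ be the first arm in the order with gap at most $\epsilon_r$. Level $r$ *succeeds* if it is accurate and, at its end, $g_r$ is active and $\theta\ge\mu^*-5\epsilon_r$. An epoch is *clean for $k$* if all its levels $r\le r_k$ succeed.

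**Step 1: an epoch that is clean for $k$.** We claim that $k$ is inactive after level $d_k$ and is not read as the champion.

If the epoch has no level $r_k$, its last level succeeds. That level reads at least $4T$ rewards, so line 3 is never reached.

Otherwise, $\theta>\mu^{(k)}+3\epsilon_{r_k}$ after level $r_k$. If $k$ is sampled at level $d_k$, its empirical mean is at most $\mu^{(k)}+\epsilon_{r_k}$, so it is deactivated. By accuracy and the monotonicity of $N_r$, arm $k$ never sets $\theta$ above $\mu^{(k)}+\epsilon_{r_k}$. It is therefore not the final champion.

Call $k$ a *record* if it is preceded by no sentinel with mean at least $\mu^{(k)}$. If $n$ other arms have mean at least $\mu^{(k)}$, then

$$\mathbb P\{k\text{ record}\}=\mathbb E\frac1{1+\mathrm{Bin}(n,1/\lambda)}\le\frac\lambda{n+1}.\tag7$$

Suppose that $k$ is not a record and is sampled at level $r$. Then $\theta\ge\mu^{(k)}-2\epsilon_r$ at that moment. For $r>r_k$ this was just shown. For $r\le r_k$, a sentinel at least as good precedes $k$ and was never dropped. It was either measured at level $r$ or deactivated earlier by comparison with $\theta$, and accuracy gives the inequality in both cases. Thus the while loop never raises $s$ beyond $\sigma_k(\epsilon_r)+1$.

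**Step 2: the first failing level.** Let $W_r$ be the total length of the epochs whose first failing level is $r$. We show that

$$\mathbb EW_r\lesssim\frac K{\epsilon_r^2},\qquad\mathbb EW_r\lesssim\frac\beta{j(\epsilon_r)}\sum_{k:\Delta_k>\epsilon_r}\frac1{\Delta_k^2}+\frac1{K\epsilon_r^2}.\tag8$$

For the tuned rule, the second bound assumes $j\le j(\epsilon_r)$.

Epochs where level $r$ is inaccurate contribute at most $\epsilon_r^{-2}\sum_{x=1,4,\dots}x\max\{K,x\}^{-3}\lesssim\epsilon_r^{-2}/K^2$.

In the other epochs, $\theta\le\mu^*$ through level $r$. Write $g=g_r$. Suppose that at every level $p\le r$, arm $g$ is not dropped and its initial $s$ exceeds $\sigma_g(\epsilon_p)$. Its empirical mean at level $p$ is then at least $\mu^*-2\epsilon_p$, so it stays active. However the while loop ends at level $r$, we get $\theta\ge\mu^*-5\epsilon_r$, and the level succeeds.

Hence at some level $p\le r$, arm $g$ is active with some rank $i$, and it is either dropped or given an $L$ with

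$$e^L\le\Phi_p:=\exp(\epsilon_p^2\sigma_g(\epsilon_p)/4).$$

By (3), $\mathbb E\Phi_p\le3$ conditionally on the order.

A drop by position in the tuned rule requires $T<K\epsilon_r^{-2}$. When $j\le j(\epsilon_r)$, it also requires an event on the order of probability at most $(1-j/K)^{2\lambda K/j}\le K^{-2}$. Its contribution is within both bounds.

In all remaining cases, the rules imply $T\epsilon_p^2<\min\{K,\beta i\}\Phi_p$. By Step 1, $i$ is at most the number $Z_p$ of arms $k$ that precede $g$ and have $d_k\ge p$. Therefore

$$T<\tau:=\sum_{p\le r}\epsilon_p^{-2}\min\{K,\beta Z_p\}\Phi_p .$$

The variable $\tau$ does not depend on the epoch, so these epochs have total length $O(\tau)$. Only arms with $\Delta_k>\epsilon_r$ can precede $g$, each with probability $1/(j(\epsilon_r)+1)$. Given the order, their $d_k$ are independent of $\Phi_p$. Taking expectations and using $\sum_pw_{k,p}\epsilon_p^{-2}\lesssim\Delta_k^{-2}$ proves (8).

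Now let $M_k$ be the largest number of rewards of $k$ read in an epoch $T<4t$ that is clean for $k$. For any set $\mathcal K$ of suboptimal arms,

$$\sum_{k\in\mathcal K}\Delta_kT^{(k)}(t)\le\sum_{k\in\mathcal K}\Delta_kM_k+\sum_{r:4^r<4t}\gamma_rW_r,\tag9$$

where $\gamma_r=\max\{\Delta_k:k\in\mathcal K,\ r_k\ge r\}\le16\epsilon_r$ and $\max\emptyset=0$.

**Step 3: proof of (4).** Take $\mathcal K=\{k:\Delta_k\ge D\}$. Since $\gamma_r=0$ for $\epsilon_r<D/16$, the last sum in (9) has mean $O(K/D)$ by (8).

Let $H_r$ consist of the records and of the arms that have rank at most $h$ at level $r$ of some epoch with $x<K^2$. There are $O(\lambda)$ such epochs, so (7) gives

$$\mathbb E|H_r|\lesssim\lambda(h+1)+\lambda^2\lesssim K/\lambda^2.$$

Suppose $k$ is sampled at level $r$ of a clean epoch. If $k\notin H_r$ or $x\ge K^2$, then $x\ge K$ and $s\lesssim\overline{\log}(x/K)\,\Xi_{k,r}$. By (6), these cases cost $O(\sum_{k\in\mathcal K}\Delta_kf_k(K))$, which is within (4).

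Otherwise $s\lesssim\lambda\epsilon_r^{-2}$. By Cauchy–Schwarz, the expected cost at level $r$ is at most a constant times

$$\frac\lambda{\epsilon_r^2}\,(\mathbb E|H_r|)^{1/2}\Big(\sum_{k\in\mathcal K}\Delta_k^2w_{k,r}^2\Big)^{1/2}\lesssim\frac K{\epsilon_r}\min\{1,\epsilon_r^2/D^2\}.$$

The sum over $r$ is $O(K/D)$. Both rules are therefore $c_0$-optimal.

**Step 4: reduction to clean epochs.** Let $\eta$ attain $S_t$, let $j=j(\eta)$, and take $\mathcal K=\{k:\Delta_k>16\beta\eta\}$. The other arms cost at most $16\beta\eta t\le16\beta S_t$.

If $\gamma_r>0$, then $\epsilon_r>\eta$ and $j(\epsilon_r)\ge j$. By (8), the last sum in (9) has mean at most a constant times

$$\frac\beta j\sum_k\ \sum_{r:\,\max\{\eta,1/(2\sqrt t)\}<\epsilon_r<\Delta_k}\frac{\epsilon_r}{\Delta_k^2}+\frac1K\sum_{k\in\mathcal K}\Delta_k\min\{t,\Delta_k^{-2}\}\ \lesssim\ \beta S_t .$$

It remains to bound $\mathbb EM_k$ for $k\in\mathcal K$.

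Under the tuned rule, $s\lesssim\lambda\epsilon_r^{-2}\overline{\log}(x/K)$. When $x<K$, arm $k$ is sampled only if it is among the first $\lceil2\lambda K/j\rceil$ arms. This has probability $O(\lambda/j)$, independently of $d_k$. By (6),

$$\mathbb EM_k\lesssim\lambda f_k(K)+\frac{\lambda^2}j\min\{t,\Delta_k^{-2}\},$$

which proves the claim for that rule.

**Step 5: sample sizes under the adaptive rule.** Put

$$\ell=1+|\log(x/b^2)|,\qquad q=\min\{x/b,\ b^3/x\}.$$

Define the nonincreasing function $\psi$ by $\psi(0)=\lambda$ and $\psi(i)=\log_+(q/i)$ for $i\ge1$. The rule has the following properties.

- An undropped arm has $\ell\le L\lesssim\ell+\psi(i)$ if $1\le i\le h$, and $L\le\ell$ if $i>h$.
- If $x<b^2$, all ranks $i>q$ are dropped.
- $N_r\lesssim\epsilon_r^{-2}(\ell+\lambda\mathbb I_{\{x<K^2\}})$.

By Step 1, the sample size of $k$ at level $r$ of a clean epoch is at most a constant times

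$$\ell\,\Xi_{k,r}\mathbb I_{\{x\ge b^2\}}+\ell\,\Xi_{k,r}\mathbb I_{\{x<b^2,\,i\le q\}}+\frac{\mathbb I_{\{d_k\ge r,\,x<K^2\}}}{\epsilon_r^2}\big(\psi(i)+\lambda\mathbb I_{\{k\text{ record}\}}\big).\tag{10}$$

For the first term, take the maximum over epochs and then sum over levels. By (6), this gives $O(f_k(b^2))$ in expectation. The other two terms will be summed over the $O(\lambda)$ epochs with $1\le x<K^2$.

**Step 6: good arms keep the rank large.** Call an arm $g$ with $\Delta_g\le\eta$ *steady* in an epoch if, at every level,

$$\sigma_g(\epsilon_r)<4\epsilon_r^{-2}\min\{\ell,\ 1+|\log(x/K)|\}.$$

Every initial sample size is at least the right-hand side. For any $z>0$, the sum of $\min\{x/z,z/x\}^2$ over the powers $x$ of 4 is at most $17/15$. By (3), the $j$ arms concerned are steady independently, each with probability at least $1-4e^{-2}\cdot17/15>1/3$.

Let $Y$ count the steady arms preceding $k$. Given the number $J$ of steady arms, $Y$ is uniform on $\{0,\dots,J\}$. Hence $\mathbb P\{Y=n\}\le3/j$ for every $n$. Both $Y$ and the event that $k$ is a record are independent of the rewards and the mark of $k$.

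Suppose that $\epsilon_r\ge\eta$ and that all levels up to $r$ are accurate. If $k$ is active at level $r$, its steady predecessors were never dropped. They were not deactivated either, since at each earlier level $p$ their empirical means were at least $\mu^*-2\epsilon_p\ge\theta-2\epsilon_p$. So $i\ge Y$. Moreover,

$$\mathbb P\{Y\le q\}\lesssim\frac{1+q}j,\qquad\mathbb E\psi(Y)\lesssim\frac{\lambda+q}j,\qquad\mathbb P\{k\text{ record}\}\le\frac\lambda j.$$

In this case the last two terms of (10), summed over epochs, have mean at most a constant times

$$\frac{w_{k,r}}{j\epsilon_r^2}\sum_{x=1,4,\dots;\ x<K^2}\big(\ell(1+q)+\lambda^2\big)\lesssim\frac{w_{k,r}}{j\epsilon_r^2}(b+\lambda^3),\tag{11}$$

because $q\le b$ decays geometrically on both sides of $x=b^2$.

Two exceptional cases remain. First, some level up to $r$ is inaccurate with probability $O(K^{-2})$. By Cauchy–Schwarz, this occurs together with $d_k\ge r$ with probability $O(w_{k,r}/K)$.

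Second, if $\epsilon_r<\eta$, then $2^{r-r_k}>\beta\ge\lambda$. Thus $\mathbb P\{d_k\ge r\}\le2w_{k,r}e^{-3\lambda^2/32}\lesssim w_{k,r}/K$.

In both cases we use $s\lesssim\lambda\epsilon_r^{-2}$ in each of the $O(\lambda)$ epochs, which stays within (11).

**Step 7: conclusion.** Summing (11) over levels with (6) gives

$$\mathbb EM_k\lesssim f_k(b^2)+\frac\beta j\min\{t,\Delta_k^{-2}\}.$$

Since $nf_k(n)$ is nondecreasing in $n$, we have $f_k(b^2)\le(K/b^2)f_k(K)$. Inequality (9) and Step 4 finish the proof. □

### 4.2. Comparison with other algorithms

UCB2 (Auer et al., 2002) and OCUCB (Lattimore, 2015a) satisfy a bound of the form $C\sum_{k:\Delta_k>0}\overline{\log}(t\Delta_k^2)/\Delta_k$ when gaps are at most 1. For $K$ large in terms of $C$ and $t\ge K^5$, any such policy has ratio $\gtrsim_C\sqrt{K/\log K}$ to the benchmark.

Indeed, its regret on $\Delta^+$ is $O(Cm\lambda/\delta)$. Take $m=\lceil\sqrt{K/\lambda}\rceil$ and let $y$ be a large multiple of $Cm\lambda$. The second case of Lemma 3 is then excluded, and Lemma 4 gives the ratio on $\Delta^-$. So the ratio $K^{1/3}$ cannot be reached while keeping the UCB2 bound with a universal constant.

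Degenne & Perchet (2016) also proposed a candidate for their open problem. Its index is $\overline X^{(k)}+\sqrt{\log_+(t/P)/(2s_k)}$, where the $s_k$ are the pull counts after $t$ pulls and $P=\sum_{k:s_k<\sqrt t}s_k$. This candidate does not satisfy (1) with a universal constant.

To see this, take $K\ge16$, one Bernoulli$(3/4)$ arm, and $K-1$ arms with constant reward $1/2$. Pull each arm once, and suppose that the Bernoulli arm returns 0. We claim that for $K\le t\le(K-1)^2/4$, at most one count is at least $\sqrt t$, and all counts are below $\sqrt t+1$.

Given the claim at $t$, we have $P\ge11t/16$. The Bernoulli arm then has index below $1/2$ and is not pulled. If no count reaches $\sqrt t$, the claim survives one more pull. If one does, the bonus is positive, so a least pulled constant arm is chosen, and its count stays below $\sqrt t$. By induction, $\mathbb ER_t\ge(t-1)/16$ throughout this range.

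## 5. CONCLUSION

For gaps at most $1/2$ and $t\ge C_cK$, a policy that keeps the guarantees of MOSS-anytime can lower its regret on a chosen gap vector to $F_t+S_t$, up to a factor $\log^3K$, and no further. These gains cannot all be obtained together. For $K\ge64$ and large $t$, the smallest possible loss has order exactly $K^{1/3}$, whether or not the horizon is known. The exact logarithmic factor in Theorem 1 remains open.

## References

Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

Auer, P. and Ortner, R. UCB revisited. *Periodica Mathematica Hungarica*, 2010.

de Heide, R., Cheshire, J., Ménard, P., and Carpentier, A. Bandits with many optimal arms. *NeurIPS*, 2021.

Degenne, R. and Perchet, V. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.

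Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next. *Mathematics of Operations Research*, 2019.

Ji, K., Di, Q., Zhao, Q., Zhao, H., and Gu, Q. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026a.

Ji, K., Di, Q., Zhao, Q., and Gu, Q. Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129, 2026b.

Jin, T., Huang, K., Tang, J., and Xiao, X. Optimal streaming algorithms for multi-armed bandits. *ICML*, 2021.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Lattimore, T. Optimally confident UCB. arXiv:1507.07880, 2015a.

Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015b.

Lattimore, T. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.

Lattimore, T. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.

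Marinov, T., Mohri, M., and Zimmert, J. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. arXiv:2206.10022, 2022.

Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

Zhu, Y. and Nowak, R. On regret with multiple best arms. *NeurIPS*, 2020.
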